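# A tracking mirror-descent algorithm for solving $AXB=C$ with private constraints and non-vanishing sampling noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least-squares solution of $AXB=C$ by a network of agents. Each agent has access to some rows of $A$, some columns of $B$ and $C$, and a private closed convex constraint set. Wang and Cheng obtained the rate $O(1/K)$ on a fixed graph, with exact blocks of $A$ and gradient noise of summable variance.

We give an algorithm whose expected objective gap and disagreement remain $O(1/K)$ when the variance does not decay, all three matrices are accessed through noisy products, and the network varies in time. This lowers the sample cost from order $\epsilon^{-2}$ to order $\epsilon^{-1}$ without strong convexity. If the variances are summable, and either the sets coincide or the equation is solvable in their intersection, the gap is $O(1/K^2)$. Lower bounds show that both exponents are optimal.

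We assume that Lagrange multipliers exist, that the network is weight-balanced and mixes uniformly, and that the noise is unbiased and stays in subspaces determined by $A$ and $B$. The last condition holds for row and column sampling with arbitrary $A,B$, and in the noise model of Wang and Cheng whenever $B$ has full row rank.

**Keywords:** distributed matrix equation, private constraints, stochastic mirror descent, time-varying network, sample complexity

**Classification:** 90C25, 90C15, 93A14

## 1. INTRODUCTION

When the data of a matrix equation are spread over a network, no agent can evaluate the residual alone. For $AXB=C$, even the gradient of the squared residual is not a sum of locally computable terms, because the rows of $A$ held by one agent multiply the columns of $B$ held by another. Zeng et al. [19] resolved this coupling with auxiliary variables and continuous-time dynamics.

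Wang and Cheng [17] added local constraint sets and stochastic gradients. Their main result, Theorem 7, gives the rate $O(1/K)$ for the expected objective gap and constraint violation. It requires a fixed undirected graph, exact blocks of $A$, quadratically growing Bregman divergences and summable noise variances. The last requirement is expensive. If it is met by mini-batches of sizes $b_k$, then $\sum_{k\le K}b_k\ge K^2/\sum_k b_k^{-1}$, so the guarantee costs at least order $\epsilon^{-2}$ samples for accuracy $\epsilon$.

General decentralized methods have the same sample order. Lan, Ouyang and Zhou [8] handle private sets on a fixed graph with $O(\epsilon^{-1})$ communication rounds and $O(\epsilon^{-2})$ samples. The order $\epsilon^{-2}$ also appears in the near-optimal smooth convex method of [7]. The order $\epsilon^{-1}$ is available when the objective, or its noisy block, is strongly convex [2, 8]. For exact gradients, [18] gives optimal methods under affine constraints, and [10] gives the rate $O(1/K^2)$ on time-varying graphs without constraints.

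On a single processor, least squares admits the stochastic rate $O(1/K)$ without strong convexity [3], also with acceleration [5, 15]. These results are unconstrained. With constraints, Flammarion and Bach [6] obtain $O(1/K)$ for the prediction error, but in general only $O(1/\sqrt K)$ for the objective.

This paper obtains the fast stochastic rate for the network problem of [17], where no agent knows the feasible set or can form a gradient. Our standing assumptions are the existence of multipliers, a uniformly mixing weight-balanced network, and a range and variance condition on the noise (Assumptions 1–4). The contributions are the following.

(a) With arbitrary private convex sets and non-vanishing noise in $A$, $B$ and $C$, the expected objective gap and disagreement are $O(1/K)$. Each iteration uses a fixed number of samples and communication rounds. Thus $O(\epsilon^{-1})$ rounds and $O(\epsilon^{-1})$ samples suffice, against $O(\epsilon^{-2})$ samples in [8].

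(b) Suppose that the sets coincide, or that the equation is solvable in their intersection. Under summable variances the gap is then $O(1/K^2)$, with no logarithmic factor in $K$, even on time-varying networks.

(c) For constant variance, the noise term of our bound is minimax optimal up to an absolute constant, for all nonzero $A,B$. The exponent in (b) is also optimal. Without the range condition, the algorithm still attains the rate $O(1/K)$ under the noise assumptions of [17].

The algorithm is built from known devices: accelerated dual averaging [12, 13], an increasing consensus penalty [9], dynamic average consensus [20], and the extrapolated queries of stochastic compositional optimization [16]. Averaging both iterates and gradients is related to [4], and measuring noise in the inverse Hessian follows [3, 5, 6, 15]. The main step in our analysis is to show that one dissipation term absorbs both the state-dependent noise and the errors of four nested consensus recursions. This is why the number of rounds per iteration need not grow.

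Section 2 fixes notation, and Section 3 presents the problem and the algorithm. Section 4 states the convergence results, Section 5 gives examples showing their sharpness, and Section 6 concludes. The longer proofs are in the Appendix.

## 2. PRELIMINARIES

### 2.1. Convex analysis

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\|\cdot\|_{\rm op}$ for the spectral norm. For a tuple $x=(x_1,\dots,x_n)$ of matrices, put
$$x^\circ=\frac1n\sum_i x_i,\qquad x^\perp=(x_i-x^\circ)_i .$$
A single matrix is identified with the constant tuple. Inner products extend to tuples by averaging over $i$. Hence every seminorm induced by a semidefinite inner product satisfies
$$|x|^2=\frac1n\sum_i|x_i|^2=|x^\circ|^2+|x^\perp|^2 .$$
All seminorms below are of this kind.

**Assumption 1.** Each $\Omega_i\subset\mathbb R^{p\times q}$ is closed and convex. The mirror function $\phi_i:\Omega_i\to[0,\infty)$ is lower semicontinuous, is $1$-strongly convex with respect to $\|\cdot\|$, and vanishes at a point $X_i^0$.

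For example, $\phi_i$ may be a Bregman divergence from $X_i^0$. No quadratic growth is required, so the relative entropy on a whole simplex is allowed. For tuples we write $\phi(X)=\frac1n\sum_i\phi_i(X_i)$.

### 2.2. Graph theory

In communication round $s$, a tuple $x$ is replaced by $(\sum_jW_{ij}(s)x_j)_i$. For $i\ne j$, the weight $W_{ij}(s)$ vanishes unless $j$ can send to $i$ in that round.

**Assumption 2.** All rows and columns of every $W(s)$ sum to one. There is an integer $\tau$ such that, for all $s$,
$$\big\|W(s+\tau)\cdots W(s+1)-\tfrac1n\mathbf 1\mathbf 1^\top\big\|_{\rm op}\le\tfrac12 .$$

For a fixed connected undirected graph with Laplacian $\mathcal L$, take $W=I-\mathcal L/\lambda_{\max}(\mathcal L)$. The assumption also holds for doubly stochastic matrices with positive diagonals and nonzero entries bounded below, if the union of the graphs over every window of a fixed length is strongly connected [11].

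Let $\mathrm{Mix}$ denote the next $\tau\lceil\log_2(300n^{3/2})\rceil$ rounds. Then
$$(\mathrm{Mix}\,x)^\circ=x^\circ,\qquad |(\mathrm{Mix}\,x)^\perp|\le\eta\,|x^\perp|,\qquad \eta:=\frac1{300\,n^{3/2}} .\tag{1}$$

## 3. PROBLEM DESCRIPTION AND ALGORITHM DESIGN

### 3.1. Problem description

Let $A\in\mathbb R^{m\times p}$, $B\in\mathbb R^{q\times r}$ and $C\in\mathbb R^{m\times r}$. The problem is
$$\min\ f(X)=\tfrac12\|AXB-C\|^2\quad\text{subject to}\quad X\in\Omega_1\cap\dots\cap\Omega_n .\tag{2}$$
As in [17], agent $i$ is assigned a row block $A_i$ of $A$ and column blocks $B_i,C_i$ of $B,C$. Only agent $i$ knows $\Omega_i$.

**Assumption 3.** There are a feasible point $X^*$ and matrices $N_i$ such that
$$\nabla f(X^*)+\frac1n\sum_iN_i=0,\qquad \langle N_i,X-X^*\rangle\le0\quad\text{for all }X\in\Omega_i .$$

Such an $X^*$ solves (2). This is the existence of Lagrange multipliers, which the proof in [17] also uses. It holds at every solution if the sets coincide, are polyhedral, or have a common relative interior point [14, Section 23]. Define
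$$\Theta=\phi(X^*),\qquad \zeta=\|N^\perp\|,\qquad h=\max\{\|AX^*B\|,\ \|AX^*B-C\|\}.$$
If the sets coincide, we may take $N_i=-\nabla f(X^*)$. If $\nabla f(X^*)=0$, in particular if $AX^*B=C$, we may take $N_i=0$. In both cases $\zeta=0$.

Let $J_i$ be the matrix that inserts the $i$th row block, so that $A=\sum_iJ_iA_i$. Agent $i$ has three local affine maps:
$$T_{1,i}(X)=J_iA_iX,\qquad T_{2,i}(Y)=(YB_i-C_i)B_i^\top,\qquad T_{3,i}(G)=A_i^\top J_i^\top G .$$
With $T_l=\sum_iT_{l,i}$, we have $\nabla f=T_3\circ T_2\circ T_1$. Put $x_0^*=X^*$ and $x_l^*=T_l(x^*_{l-1})$.

The map $T_{l,i}$ sends $\mathbb H_{l-1}$ into $\mathbb H_l$, where
$$\begin{aligned}
\mathbb H_0&=\mathbb R^{p\times q}, & |X|_0&=\|AXB\|,\\
\mathbb H_1&=\mathbb R^{m\times q}, & |Y|_1&=\|YB\|,\\
\mathbb H_2&=\{RB^\top:R\in\mathbb R^{m\times r}\}, & |G|_2&=\min\{\|R\|:G=RB^\top\},\\
\mathbb H_3&=\{A^\top RB^\top:R\in\mathbb R^{m\times r}\}, & |D|_3&=\min\{\|R\|:D=A^\top RB^\top\}.
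\end{aligned}$$
These seminorms are used only in the analysis.

### 3.2. Algorithm design

In iteration $k$, for $l=1,2,3$ in turn, agent $i$ chooses a point $x_i\in\mathbb H_{l-1}$ and receives
$$\widetilde T_{l,i}^k(x_i)=T_{l,i}(x_i)+\xi_{l,i}^k .$$

**Assumption 4.** The noise $\xi_{l,i}^k$ takes values in $\mathbb H_l$. Conditionally on everything preceding these $n$ calls, it has mean zero and
$$\max\Big\{\mathbb E\Big|\sum_i\xi_{l,i}^k\Big|_l^2,\ \sum_i\mathbb E|\xi_{l,i}^k|_l^2\Big\}\le\sigma_k^2+\frac1{100}\,|x-x^*_{l-1}|_{l-1}^2 ,\tag{3}$$
where $x=(x_1,\dots,x_n)$ and the numbers $\sigma_k$ are deterministic.

If an oracle satisfies (3) with a constant $\kappa$ in place of $1/100$, the average of $\lceil100\kappa\rceil$ independent answers satisfies (3). The variance may therefore grow quadratically with the query, at the price of a fixed batch size.

**Remark 1.** Assumption 4 covers the following cases.

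(a) *The model of [17], with $B$ of full row rank.* Here $T_{1,i}$ and $T_{3,i}$ are exact, and $\xi_{2,i}^k$ is any centered noise with conditional second moment at most $\delta_k^2$. Since $\mathbb H_2=\mathbb R^{m\times q}$, (3) holds with $\sigma_k^2=n^2\delta_k^2/\lambda_{\min}(BB^\top)$. No rank condition is placed on $A$ or on the individual $B_i$, so $f$ need not be strongly convex.

(b) *Sampled data, with arbitrary $A$ and $B$.* Suppose that the three answers are
$$J_iQ_1A_iX,\qquad (YB_i-\widetilde C_i)Q_2B_i^\top,\qquad A_i^\top Q_3J_i^\top G .$$
The matrices $Q_1,Q_2,Q_3,\widetilde C_i$ are drawn independently from fixed distributions with finite second moments, with $\mathbb EQ_l=I$ and $\mathbb E\widetilde C_i=C_i$. Diagonal $Q_l$ describe row and column sampling. The noise lies in $\mathbb H_l$, and its second moment is at most a constant times $1+|x_i-x^*_{l-1}|_{l-1}^2$. A fixed batch size thus gives (3) with constant $\sigma_k$.

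Choose $L>0$ with $L\ge\|A\|_{\rm op}^2\|B\|_{\rm op}^2$, choose $\nu\ge0$, and set
$$t_k=\frac{k+3}4,\qquad \rho_k=L+\nu t_k .$$

**Algorithm TSMD** (tracking stochastic mirror descent)

1. Set $\bar X_i^0=X_i^0$, $\Lambda_i^0=0$ and $V_{l,i}^0=Z_{l,i}^0=0$ for $l=0,\dots,3$. For $k=1,2,\dots$, perform Steps 2–4.

2. Form the search points and track their mean:
$$U_i^k=\Big(1-\frac1{t_k}\Big)\bar X_i^{k-1}+\frac1{t_k}X_i^{k-1},\qquad V_0^k=U^k,\qquad Z_0^k=\mathrm{Mix}\big(Z_0^{k-1}+V_0^k-V_0^{k-1}\big).$$

3. For $l=1,2,3$, query, average and track:
$$V_{l,i}^k=\Big(1-\frac1{t_k}\Big)V_{l,i}^{k-1}+\frac n{t_k}\,\widetilde T_{l,i}^k\big(t_kZ_{l-1,i}^k-(t_k-1)Z_{l-1,i}^{k-1}\big),$$
$$Z_l^k=\mathrm{Mix}\big(Z_l^{k-1}+V_l^k-V_l^{k-1}\big).$$

4. Take a local mirror step and average:
$$D_i^k=Z_{3,i}^k+\rho_k(U_i^k-Z_{0,i}^k),\qquad \Lambda_i^k=\Lambda_i^{k-1}+t_kD_i^k,$$
$$X_i^k=\arg\min_{X\in\Omega_i}\big\{\langle\Lambda_i^k,X\rangle+2\rho_{k+1}\phi_i(X)\big\},\qquad \bar X_i^k=\Big(1-\frac1{t_k}\Big)\bar X_i^{k-1}+\frac1{t_k}X_i^k .$$

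Agent $i$ outputs $\bar X_i^K\in\Omega_i$. Two comments explain the design.

(a) The variables $Z_0,\dots,Z_3$ estimate $U^\circ$, $AU^\circ$, $(AU^\circ B-C)B^\top$ and $\nabla f(U^\circ)$. Because the maps are affine, the extrapolated query in Step 3 averages the noise without introducing a lag.

(b) An iteration uses three oracle calls and one mirror step per agent, and $O(\tau\log(2n))$ communication rounds. Each agent stores a fixed number of $p\times q$ and $m\times q$ matrices. The agents need $n$, $L$, $\nu$ and $\tau$, but not $K$ or $\sigma_k$.

## 4. MAIN RESULTS

We measure the objective gap and the disagreement by
$$\mathrm{Gap}_K=\Big|\frac1n\sum_if(\bar X_i^K)-f(X^*)\Big|,\qquad \mathrm{Dis}_K=\|(\bar X^K)^\perp\| .$$
Since $\bar X_i^K\in\Omega_i$, the disagreement also controls the distance from each output to every other agent's set.

We begin with the standard inequality for dual averaging [13], which describes Step 4.

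**Lemma 2.** Let $\phi\ge0$ be lower semicontinuous and $1$-strongly convex on a closed convex set $\Omega$, with $\phi(x^0)=0$. Let $0<\beta_0\le\beta_1\le\cdots$, and let $x^k$ minimize $\psi_k=\langle\sum_{j\le k}g^j,\cdot\rangle+\beta_k\phi$ over $\Omega$. Then, for all $x\in\Omega$,
$$\sum_{k=1}^K\langle g^k,x^k-x\rangle\le\beta_K\phi(x)-\sum_{k=1}^K\Big[\frac{\beta_{k-1}}2\|x^k-x^{k-1}\|^2+(\beta_k-\beta_{k-1})\phi(x^k)\Big].$$

*Proof.* By strong convexity of $\psi_{k-1}$, the difference $\psi_k(x^k)-\psi_{k-1}(x^{k-1})$ is at least $\langle g^k,x^k\rangle$ plus the $k$th bracket. Sum over $k$, and use $\psi_0(x^0)=0$ and $\psi_K(x^K)\le\psi_K(x)$. □

**Theorem 3.** Under Assumptions 1–4, Algorithm TSMD satisfies, for every $K\ge1$,
$$\mathbb E\,\mathrm{Gap}_K\le3\mathcal E_K,\qquad \mathbb E\,\mathrm{Dis}_K^2\le\frac{2\mathcal E_K}{\rho_K},$$
where
$$\mathcal E_K=\frac{8\rho_K\Theta+54h^2}{t_K^2}+\frac{21\zeta^2}{\rho_K}+\frac{54}{t_K^2}\sum_{k=1}^K\sigma_k^2 .\tag{4}$$

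The proof is in the Appendix. If $\Theta>0$, the choice $\nu=\zeta/\sqrt\Theta$ gives, with an absolute implied constant,
$$\mathcal E_K=O\Big(\frac{L\Theta+h^2}{K^2}+\frac{\zeta\sqrt\Theta}{K}+\frac1{K^2}\sum_{k\le K}\sigma_k^2\Big).$$
The topology affects only the number of rounds per iteration.

**Corollary 4.** Let Assumptions 1–4 hold.

(a) If $\sup_k\sigma_k<\infty$ and $\nu>0$, then $\mathbb E[\mathrm{Gap}_K+\mathrm{Dis}_K]=O(1/K)$. Accuracy $\epsilon$ takes $O(\epsilon^{-1})$ rounds and $O(\epsilon^{-1})$ oracle calls.

(b) If $\zeta=0$, $\nu=0$ and $\sum_k\sigma_k^2<\infty$, then $\mathbb E[\mathrm{Gap}_K+\mathrm{Dis}_K^2]=O(1/K^2)$.

(c) Let $\zeta=0$, $\nu=0$ and $\sup_k\sigma_k<\infty$, and suppose that calls can be repeated independently. With mini-batches, $\mathbb E[\mathrm{Gap}_K+\mathrm{Dis}_K^2]\le\epsilon$ is reached in $O(\epsilon^{-1/2})$ rounds and $O(\epsilon^{-1})$ oracle calls.

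*Proof.* In (a), $\rho_K$ is of order $K$ and $\mathcal E_K=O(1/K)$, so $\mathbb E\,\mathrm{Dis}_K\le(2\mathcal E_K/\rho_K)^{1/2}=O(1/K)$. In (b), $\rho_K=L$ and $\mathcal E_K=O(1/K^2)$. In (c), run $K$ iterations with batch size $K$. The sum of the variances is then bounded independently of $K$, and (4) again gives $O(1/K^2)$. □

The model of [17] also permits a rank-deficient $B$ together with noise outside $\mathbb H_2$. In that case TSMD retains the rate of [17].

**Proposition 5.** Let Assumptions 1–3 hold and let $\nu>0$. Suppose that $T_{1,i}$ and $T_{3,i}$ are evaluated exactly. Let $\xi^k_{2,i}\in\mathbb R^{m\times q}$ be conditionally centered, with $\mathbb E\|\xi_{2,i}^k\|^2\le\delta_k^2$ and $\sum_k\delta_k^2<\infty$. Then $\mathbb E[\mathrm{Gap}_K+\mathrm{Dis}_K]=O(1/K)$ for arbitrary $A$ and $B$.

This is also proved in the Appendix.

## 5. EXAMPLES

We give two analytic examples that show the sharpness of the rates. The first uses the classical hypercube testing argument. It applies even to methods that know $A$ and $B$ and communicate without limit.

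**Proposition 6.** Let $A,B\ne0$, let $\Omega_i=\mathbb R^{p\times q}$, and let $\sigma_1,\dots,\sigma_K>0$. Put $\omega=(\sum_{k\le K}\sigma_k^{-2})^{-1}$. There is a finite family of solvable equations $AXB=C$ with $\|C\|^2=\omega$, with oracles satisfying Assumption 4, that has the following property. Every method that accesses $C$ through at most $K$ oracle calls per agent has, on some member of the family, an output $X$ with
$$\mathbb Ef(X)-\min f\ge\omega/13 .$$

*Proof.* Let $u$ be a unit vector in the range of $A$, and let $v_1,\dots,v_d$ be an orthonormal basis of the range of $B^\top$. Put $\theta=\sqrt{\omega/d}$ and
$$C=\theta\sum_j\varepsilon_j\,uv_j^\top ,$$
with independent uniform signs $\varepsilon_j$. Each such equation is solvable.

The maps $T_{1,i}$ and $T_{3,i}$ are exact. The $k$th call of $T_{2,i}$ uses the $i$th column block of $C+\sigma_kd^{-1/2}u\gamma_k^\top$ in place of $C_i$, where the $\gamma_k\in\mathbb R^r$ are independent standard Gaussian vectors. The noises of different agents are independent, and both expressions on the left of (3) equal $\sigma_k^2$.

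All information about $\varepsilon_j$ is contained in the variables $\theta\varepsilon_j+\sigma_kd^{-1/2}\gamma_k^\top v_j$, $k\le K$. Their inverse-variance weighted mean is sufficient and has law $\mathcal N(\theta\varepsilon_j,\theta^2)$. Hence every guess of $\varepsilon_j$ is wrong with probability at least $\mathbb P(\mathcal N(0,1)>1)>0.158$. Since
$$f(X)\ge\frac12\sum_j(u^\top AXBv_j-\theta\varepsilon_j)^2,$$
the risk averaged over the signs is at least $0.079\,d\theta^2\ge\omega/13$. □

For $\sigma_k=\sigma$, the lower bound is $\sigma^2/(13K)$. For $\sigma_k^2=S/K$, $k\le K$, the total variance is $S$ and the lower bound is $S/(13K^2)$. In both cases it matches the last term of (4) up to an absolute constant. Thus the exponents in Corollary 4(a) and (b) are minimax optimal.

The second example adapts the standard chain construction, as used in [1]. It concerns private sets without noise. Call a method *projection-based* if each vector of $\mathbb R^p$ formed by an agent is a linear combination of vectors in the range of $A^\top$, vectors it holds or has received, and Euclidean projections of such vectors onto its own set. For $q=1$, TSMD with $\phi_i=\frac12\|\cdot\|^2$ is of this type.

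**Proposition 7.** For each $s\ge1$ there is a noiseless two-agent instance with $p=s+3$, $q=1$ and $\|A\|_{\rm op}=\|B\|_{\rm op}=\|X^*\|=1$, on which the outputs $x^i\in\Omega_i$ of every projection-based method after $s$ rounds satisfy
$$\mathrm{Gap}+\mathrm{Dis}\ge\frac1{8(s+3)} .$$

*Proof.* Let $f(x)=\frac12(x_1-p^{-1/2})^2$, with all nonzero data assigned to agent 1. Let $\Omega_1$ impose $x_j=x_{j+1}$ for odd $j<p$, and let $\Omega_2$ impose the same for even $j<p$. Then $X^*=p^{-1/2}\mathbf 1$ and $f(X^*)=0$.

Before the first round, all vectors are supported on the first two coordinates. Each round, with the local work that follows it, adds at most one coordinate. Thus $x_p^1=x_p^2=0$.

For each $j<p$, one of the two outputs has equal entries at $j$ and $j+1$. Downward induction on $j$ gives
$$|x_1^i|\le\sum_j|x_j^1-x_j^2|\le\sqrt p\,\|x^1-x^2\|=2\sqrt p\;\mathrm{Dis}.$$
So either $\mathrm{Dis}>1/(4p)$, or $|x_1^i|\le\frac12p^{-1/2}$ and $f(x^i)\ge1/(8p)$ for both agents. □

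Consequently, a dimension-free bound for such methods cannot replace $\mathrm{Dis}_K^2$ by $\mathrm{Dis}_K$ in Corollary 4(b).

## 6. CONCLUSION

Under Assumptions 1–4, the rate $O(1/K)$ for distributed constrained least squares for $AXB=C$ requires neither summable noise, exact blocks of $A$, a fixed graph, nor quadratic growth of the mirror functions. With summable noise and $\zeta=0$, the objective gap improves to $O(1/K^2)$. Both exponents are optimal. We do not claim that the dependence on $n$, $\tau$ or $\zeta$ is optimal. For rank-deficient $B$ with noise in arbitrary directions, we obtain only the rate of [17].

## REFERENCES

[1] Y. Arjevani and O. Shamir: Communication complexity of distributed convex learning and optimization. Advances in Neural Information Processing Systems 28 (2015).

[2] S. Azadi and S. Sra: Towards an optimal stochastic alternating direction method of multipliers. Proc. ICML (2014).

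[3] F. Bach and E. Moulines: Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. arXiv:1306.2119.

[4] T. Dahan and K. Y. Levy: $\mu^2$-SGD: Stable stochastic optimization via a double momentum mechanism. arXiv:2304.04172.

[5] A. Dieuleveut, N. Flammarion, and F. Bach: Harder, better, faster, stronger convergence rates for least-squares regression. arXiv:1602.05419.

[6] N. Flammarion and F. Bach: Stochastic composite least-squares regression with convergence rate $O(1/n)$. arXiv:1702.06429.

[7] N. Kluger, A. Attia, and T. Koren: Near-optimal decentralized stochastic convex optimization over networks. arXiv:2606.04757.

[8] G. Lan, Y. Ouyang, and Y. Zhou: Graph topology invariant gradient and sampling complexity for decentralized and stochastic optimization. arXiv:2101.00143.

[9] H. Li, C. Fang, W. Yin, and Z. Lin: Decentralized accelerated gradient methods with increasing penalty parameters. IEEE Trans. Signal Process. 68 (2020).

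[10] H. Li and Z. Lin: Accelerated gradient tracking over time-varying graphs for decentralized optimization. J. Mach. Learn. Res. 25 (2024).

[11] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis: On distributed averaging algorithms and quantization effects. IEEE Trans. Automat. Control 54 (2009).

[12] Yu. Nesterov: Smooth minimization of non-smooth functions. Math. Program. 103 (2005).

[13] Yu. Nesterov: Primal-dual subgradient methods for convex problems. Math. Program. 120 (2009).

[14] R. T. Rockafellar: Convex Analysis. Princeton University Press, 1970.

[15] A. Varre and N. Flammarion: Accelerated SGD for non-strongly-convex least squares. arXiv:2203.01744.

[16] M. Wang, E. X. Fang, and H. Liu: Stochastic compositional gradient descent: algorithms for minimizing compositions of expected-value functions. Math. Program. 161 (2017).

[17] Y. Wang and S. Cheng: A stochastic mirror-descent algorithm for solving $AXB=C$ over an multi-agent system. Kybernetika 57 (2021), 256–271.

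[18] D. Yarmoshik, N. T. Nguyen, A. Rogozin, and A. Gasnikov: Decentralized optimization with mixed affine constraints. arXiv:2602.04479.

[19] X. Zeng, S. Liang, Y. Hong, and J. Chen: Distributed computation of linear matrix equations: An optimization perspective. IEEE Trans. Automat. Control 64 (2019), 1858–1873.

[20] M. Zhu and S. Martínez: Discrete-time dynamic average consensus. Automatica 46 (2010).

## APPENDIX

### Proof of Theorem 3

Fix $K$. Unless indicated otherwise, sums over $k$ run from $1$ to $K$. For a real random sequence, put $[\![c_k]\!]=(\sum_k\mathbb Ec_k^2)^{1/2}$. All second moments used below are finite, by induction on $k$: the mirror step is Lipschitz in $\Lambda_i^k$, and the noise satisfies (3).

For any sequence $x^k$, define
$$\bar x^k=\Big(1-\frac1{t_k}\Big)\bar x^{k-1}+\frac1{t_k}x^k,\qquad \hat x^k=t_kx^k-(t_k-1)x^{k-1}.$$
Since $t_1=1$, these operations do not depend on terms of index $0$. They are inverse to each other and commute with affine maps. We also use
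$$1\le\frac{\rho_{k+1}}{\rho_k}\le\frac{t_{k+1}}{t_k}=\frac{k+4}{k+3}\le\frac54,\qquad \frac{k(k+4)}{k+3}\le k+1\qquad(k\ge1).\tag{5}$$

For tuples in $\mathbb R^{p\times q}$, let $\|x\|_{(k)}^2=|x^\circ|_0^2+\rho_k\|x^\perp\|^2$, with associated inner product $\langle\cdot,\cdot\rangle_{(k)}$. Since $\rho_k\ge L$,
$$|x|_0^2\le\|x\|_{(k)}^2\le\rho_k\|x\|^2 .\tag{6}$$
For $X\in\prod_i\Omega_i$, define
$$\ell(X)=-\langle N,X-X^*\rangle\ge0,\qquad \Phi_k(X)=\ell(X)+\tfrac12\|X-X^*\|_{(k)}^2 .$$
By Assumption 3,
$$\langle\nabla f(X^*),X-X^*\rangle=\ell(X)+\langle N^\perp,X^\perp\rangle .\tag{7}$$

Write $e^k=X^k-X^*$, and define the dissipation
$$P^2=2\sum_k\mathbb E\big[\|e^{k-1}\|_{(k)}^2+\|X^k-X^{k-1}\|_{(k)}^2\big].$$
We have $\hat U^1=X^0$. For $k\ge2$, the identity $\bar X^{k-1}-U^{k-1}=(X^{k-1}-X^{k-2})/t_{k-1}$ gives
$$\hat U^k=X^{k-1}+\frac{k-1}{k+2}(X^{k-1}-X^{k-2}).$$
By (5), $\frac{k-1}{k+2}\|\cdot\|_{(k)}\le\|\cdot\|_{(k-1)}$. Therefore
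$$[\![\,\|e^k\|_{(k)}]\!]\le P,\qquad [\![\,\|\hat U^k-X^*\|_{(k)}]\!]\le P .\tag{8}$$

The first lemma bounds the progress of the method in terms of the errors in $D^k$. Let $\mathcal F_k$ be the history up to the end of iteration $k$.

**Lemma 8.** Let $\xi^k$ be a square-integrable $\mathbb H_3$-valued martingale difference sequence for $(\mathcal F_k)$. Define the tuple $\Delta^k$ by
$$D^k=\nabla f\big((U^k)^\circ\big)+\rho_k(U^k)^\perp+\bar\xi^k+\Delta^k .\tag{9}$$
Then
$$\begin{aligned}
&\frac{t_K^2}3\,\mathbb E\Phi_K(\bar X^K)+\frac{P^2}4+\frac\nu2\sum_k\mathbb E\phi(X^k)\\
&\qquad\le2\rho_{K+1}\Theta+\frac{7t_K^2\zeta^2}{\rho_K}+\frac34\sum_k\mathbb E|\xi^k|_3^2+\sum_kt_k\,\mathbb E|\langle\Delta^k,e^k\rangle| .
\end{aligned}\tag{10}$$

*Proof.* Apply Lemma 2 to each agent with $g^k=t_kD_i^k$ and $\beta_k=2\rho_{k+1}$. Averaging over $i$ and using (6) gives
$$\sum_kt_k\langle D^k,e^k\rangle\le2\rho_{K+1}\Theta-\sum_k\Big[\|X^k-X^{k-1}\|_{(k)}^2+\frac\nu2\phi(X^k)\Big].\tag{11}$$
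Since $f$ is quadratic, (9) yields
$$\langle D^k,e^k\rangle=\langle\nabla f(X^*),e^k\rangle+\langle U^k-X^*,e^k\rangle_{(k)}+\langle\bar\xi^k,e^k\rangle+\langle\Delta^k,e^k\rangle .$$

We rewrite the first three terms using
$$t_k\bar e^k=(t_k-1)\bar e^{k-1}+e^k,\qquad t_k(U^k-X^*)=(t_k-1)\bar e^{k-1}+e^{k-1},\qquad \mathbb E\langle\xi^k,\bar e^{k-1}\rangle=0 .$$
The results are
$$\begin{aligned}
t_k\langle\nabla f(X^*),e^k\rangle&=t_k^2\langle\nabla f(X^*),\bar e^k\rangle-t_k(t_k-1)\langle\nabla f(X^*),\bar e^{k-1}\rangle,\\
2t_k\langle U^k-X^*,e^k\rangle_{(k)}&=t_k^2\|\bar e^k\|_{(k)}^2-(t_k-1)^2\|\bar e^{k-1}\|_{(k)}^2+\|e^{k-1}\|_{(k)}^2-\|X^k-X^{k-1}\|_{(k)}^2,\\
t_k\mathbb E\langle\bar\xi^k,e^k\rangle&=t_k^2\,\mathbb E\langle\bar\xi^k,\bar e^k\rangle-(t_k-1)^2\,\mathbb E\langle\bar\xi^{k-1},\bar e^{k-1}\rangle .
\end{aligned}$$

Put $\alpha_K=\pi_K=t_K^2$. For $k<K$, put
$$\alpha_k=t_k^2-t_{k+1}(t_{k+1}-1)=\frac{2k+9}{16},\qquad \pi_k=t_k^2-(t_{k+1}-1)^2=\frac{6k+9}{16}.$$
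Then $\pi_k/3\le\alpha_k\le\pi_k$. For $k<K$, (5) also gives
$$t_k^2\rho_k-(t_{k+1}-1)^2\rho_{k+1}\ge\frac{5k+9}{16}\rho_k\ge\frac56\pi_k\rho_k .$$
Summing the three identities and inserting them into (11), we obtain
$$\sum_k\mathbb ES_k+\frac{P^2}4+\frac\nu2\sum_k\mathbb E\phi(X^k)\le2\rho_{K+1}\Theta+\sum_kt_k\mathbb E|\langle\Delta^k,e^k\rangle| .\tag{12}$$
Here, with $u_k=|(\bar e^k)^\circ|_0$ and $c_k=\|(\bar e^k)^\perp\|$,
$$S_k=\alpha_k\langle\nabla f(X^*),\bar e^k\rangle+\pi_k\Big[\frac{u_k^2}2+\frac5{12}\rho_kc_k^2+\langle\bar\xi^k,\bar e^k\rangle\Big].$$

By (7), the first term of $S_k$ is at least $\pi_k[\frac13\ell(\bar X^k)-\zeta c_k]$. Since $\langle A^\top RB^\top,X\rangle=\langle R,AXB\rangle$, we have $|\langle D,X\rangle|\le|D|_3|X|_0$ for $D\in\mathbb H_3$. As $\bar\xi^k$ is a constant tuple,
$$|\langle\bar\xi^k,\bar e^k\rangle|\le|\bar\xi^k|_3\,u_k\le\frac{u_k^2}3+\frac34|\bar\xi^k|_3^2 .$$
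Also $\zeta c_k\le\frac14\rho_kc_k^2+\zeta^2/\rho_k$. Hence
$$S_k\ge\pi_k\Big[\frac13\Phi_k(\bar X^k)-\frac34|\bar\xi^k|_3^2-\frac{\zeta^2}{\rho_k}\Big].$$

Orthogonality of martingale differences gives
$$t_k^2\,\mathbb E|\bar\xi^k|_3^2=(t_k-1)^2\,\mathbb E|\bar\xi^{k-1}|_3^2+\mathbb E|\xi^k|_3^2 ,\tag{13}$$
so $\sum_k\pi_k\mathbb E|\bar\xi^k|_3^2=\sum_k\mathbb E|\xi^k|_3^2$. Finally, $\rho_k\ge\rho_Kt_k/t_K$, and $\pi_k/t_k\le3/2$ for $k<K$. Thus
$$\sum_k\frac{\pi_k}{\rho_k}\le\frac{t_K}{\rho_K}\Big(t_K+\frac32(K-1)\Big)\le\frac{7t_K^2}{\rho_K}.$$
Insert these bounds into (12) and discard the nonnegative terms $\Phi_k(\bar X^k)$ with $k<K$. □

Next we bound the error of a single tracking recursion.

**Lemma 9.** Let $Z^k=\mathrm{Mix}(Z^{k-1}+V^k-V^{k-1})$ with $Z^0=V^0=0$, and let $V^*$ be a fixed tuple. Let either $w_k=1$ for all $k$, or $w_k=\rho_k$ for all $k$. Then $(Z^k)^\circ=(V^k)^\circ$ and
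$$[\![\sqrt{w_k}\,t_k|(Z^k)^\perp|\,]\!]\le3\eta\Big(\sqrt{w_1}\,|(V^*)^\perp|+[\![\sqrt{w_k}\,|(\hat V^k-V^*)^\perp|\,]\!]\Big).$$

*Proof.* The means agree by (1). Put $x^k=(V^k-V^*)^\perp$. By convexity,
$$t_k|x^k|^2\le(t_k-1)|x^{k-1}|^2+|\hat x^k|^2 .$$
By (5), $w_kt_k-w_{k+1}(t_{k+1}-1)\ge w_k/2$. Multiplying by $w_k$ and summing therefore gives $\sum_kw_k|x^k|^2\le2\sum_kw_k|\hat x^k|^2$. Since $t_k(x^k-x^{k-1})=\hat x^k-x^{k-1}$,
$$[\![\sqrt{w_k}\,t_k|x^k-x^{k-1}|\,]\!]\le\sqrt{w_1}\,|x^0|+\big(1+\sqrt{5/2}\big)[\![\sqrt{w_k}\,|\hat x^k|\,]\!].$$

Let $z_k=\sqrt{w_k}\,t_k|(Z^k)^\perp|$, with $z_0=0$. By (1) and (5),
$$z_k\le\eta\big((5/4)^{3/2}z_{k-1}+\sqrt{w_k}\,t_k|x^k-x^{k-1}|\big).$$
Take $[\![\cdot]\!]$ on both sides, and use $(1+\sqrt{5/2})/(1-(5/4)^{3/2}\eta)\le3$. □

We write $T'_{l,i}$ and $T'_l$ for the linear parts of $T_{l,i}$ and $T_l$.

**Lemma 10.** For $l=1,2,3$ and $y,x_1,\dots,x_n\in\mathbb H_{l-1}$,
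$$|T_l'y|_l\le|y|_{l-1},\qquad \Big|\sum_iT'_{l,i}x_i\Big|_l^2\le\sum_i|x_i|_{l-1}^2,\qquad \sum_i|T_{l,i}(x^*_{l-1})|_l^2\le h^2 .$$
In particular, $|T'_{l,i}y|_l\le|y|_{l-1}$.

*Proof.* The first bound follows from $T_1'X=AX$, $T_2'Y=(YB)B^\top$ and $T_3'(RB^\top)=A^\top RB^\top$. For the second, use
$$\Big|\sum_iJ_iA_iX_i\Big|_1^2=\sum_i\|A_iX_iB\|^2,\qquad \sum_iY_iB_iB_i^\top=[Y_1B_1,\dots,Y_nB_n]B^\top,$$
$$\sum_iA_i^\top J_i^\top R_iB^\top=A^\top\Big(\sum_iJ_iJ_i^\top R_i\Big)B^\top,$$
where the matrices $J_iJ_i^\top R_i$ occupy disjoint rows.

For the third bound, put $R^*=AX^*B-C$. For $l=1,2,3$ respectively, $|T_{l,i}(x^*_{l-1})|_l$ is at most the norm of the $i$th row block of $AX^*B$, the $i$th column block of $R^*$, and the $i$th row block of $R^*$. □

The last lemma shows that the dissipation absorbs the feedback between the queries, the noise and the tracking errors. Put $\Sigma^2=\sum_k\sigma_k^2$, and take in (9)
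$$\xi^k=T_3'T_2'\sum_i\xi_{1,i}^k+T_3'\sum_i\xi_{2,i}^k+\sum_i\xi_{3,i}^k .\tag{14}$$
By Assumption 4, this is an $\mathbb H_3$-valued martingale difference sequence, and its three summands are orthogonal in mean square.

**Lemma 11.** With this choice,
$$\frac34\sum_k\mathbb E|\xi^k|_3^2+\sum_kt_k\mathbb E|\langle\Delta^k,e^k\rangle|\le\frac{P^2}4+18(h^2+\Sigma^2).$$

*Proof.* Define the tracking errors
$$\mathsf a_0=[\![\sqrt{\rho_k}\,t_k\|(Z_0^k)^\perp\|\,]\!],\qquad \mathsf a_l=[\![\,t_k|(Z_l^k)^\perp|_l]\!]\quad(l=1,2,3),\qquad \mathsf b=\sqrt n\,\max_l\mathsf a_l .$$
Define the query sizes and the noise level by
$$\mathsf x_l=[\![\,|\hat Z_l^k-x_l^*|_l]\!]\quad(l=0,1,2),\qquad \mathsf x=\max_l\mathsf x_l,\qquad \mathsf s=\Sigma+\frac{\mathsf x}{10}.$$
The queries at level $l$ are $\hat Z^k_{l-1}$. Hence (3) gives
$$\sum_k\mathbb E\Big|\sum_i\xi_{l,i}^k\Big|_l^2\le\mathsf s^2,\qquad \sum_k\sum_i\mathbb E|\xi_{l,i}^k|_l^2\le\mathsf s^2 .\tag{15}$$
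By (14) and Lemma 10, $\sum_k\mathbb E|\xi^k|_3^2\le3\mathsf s^2$.

*Step 1: the error in the direction.* Step 3 of the algorithm says that
$$\hat V_{l,i}^k=n\big(T_{l,i}(\hat Z_{l-1,i}^k)+\xi_{l,i}^k\big),\quad\text{equivalently}\quad V_{l,i}^k=n\big(T_{l,i}(Z_{l-1,i}^k)+\bar\xi_{l,i}^k\big).\tag{16}$$
Tracking preserves means, so
$$(Z_l^k)^\circ=T_l\big((Z_{l-1}^k)^\circ\big)+\sum_iT'_{l,i}(Z_{l-1}^k)^\perp_i+\sum_i\bar\xi_{l,i}^k .\tag{17}$$
Apply this for $l=1,2,3$, starting from $(Z_0^k)^\circ=(U^k)^\circ$. We find $\Delta^k=r^k-\rho_k(Z_0^k)^\perp$, where $r^k$ is a tuple in $\mathbb H_3$. By Lemma 10,
$$|r^k|_3\le\sqrt n\sum_{l=0}^2|(Z_l^k)^\perp|_l+|(Z_3^k)^\perp|_3 .$$
By (6),
$$|\langle\Delta^k,e^k\rangle|\le\big(|r^k|_3+\sqrt{\rho_k}\,\|(Z_0^k)^\perp\|\big)\|e^k\|_{(k)},\qquad |(Z_0^k)^\perp|_0\le\sqrt{\rho_k}\,\|(Z_0^k)^\perp\| .$$
The Cauchy–Schwarz inequality and (8) now give
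$$\sum_kt_k\mathbb E|\langle\Delta^k,e^k\rangle|\le5\mathsf bP .$$

*Step 2: the queries.* Since $t_k-1\le t_{k-1}$, we have $[\![\,|(\hat Z_l^k)^\perp|_l]\!]\le2\mathsf a_l$. Together with (8), this gives $\mathsf x_0\le P+2\mathsf b$.

Apply the hat operation to (17), and use Lemma 10 and (15). For $l=1,2$,
$$\mathsf x_l\le\mathsf x_{l-1}+2\sqrt n\,\mathsf a_{l-1}+\mathsf s+2\mathsf a_l\le\mathsf x_{l-1}+4\mathsf b+\mathsf s .$$
Thus $\mathsf x\le P+10\mathsf b+2\mathsf s$. By the definition of $\mathsf s$,
$$\mathsf s\le\frac54(\Sigma+\mathsf b)+\frac P8 .\tag{18}$$

*Step 3: the tracking errors.* Lemma 9 with $w_k=\rho_k$ and $V^*=X^*$, together with (8), gives $\mathsf a_0\le3\eta P$.

For $l\ge1$, use $w_k=1$ and $V_i^*=nT_{l,i}(x^*_{l-1})$. By (15), (16) and Lemma 10,
$$\mathsf a_l\le3\eta\big(\sqrt n\,h+n\mathsf x+\sqrt n\,\mathsf s\big).$$
Since $3\eta n^{3/2}=1/100$, we obtain
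$$100\,\mathsf b\le\max\{P,\ h+\mathsf x+\mathsf s\}\le h+P+10\mathsf b+3\mathsf s .\tag{19}$$

*Step 4: solving the inequalities.* Put $M=h+\Sigma$. Substituting (18) into (19) gives $\frac{345}4\mathsf b\le\frac{11}8P+\frac{15}4M$. Hence
$$\mathsf b\le\frac P{60}+\frac M{20},\qquad \mathsf s\le\frac{3P}{20}+\frac{4M}3 .$$
Using $MP/4\le P^2/64+M^2$, we conclude that
$$\frac94\mathsf s^2+5\mathsf bP\le\Big(\frac{81}{800}+\frac1{12}+\frac1{64}\Big)P^2+9M^2\le\frac{P^2}4+18(h^2+\Sigma^2).\qquad\square$$

We now finish the proof of Theorem 3. Combine Lemmas 8 and 11 and cancel $P^2/4$. Since $6\rho_{K+1}\le8\rho_K$,
$$\mathbb E\Phi_K(\bar X^K)\le\mathcal E_K .$$
By the definition of $\Phi_K$,
$$\mathrm{Dis}_K^2\le\frac{2\Phi_K(\bar X^K)}{\rho_K}.\tag{20}$$
By (7),
$$\frac1n\sum_if(\bar X_i^K)-f(X^*)=\ell(\bar X^K)+\langle N^\perp,(\bar X^K)^\perp\rangle+\frac12|\bar e^K|_0^2 .$$
With (6) and (20), this gives
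$$\mathrm{Gap}_K\le\Phi_K(\bar X^K)+\zeta\,\mathrm{Dis}_K\le2\Phi_K(\bar X^K)+\frac{\zeta^2}{2\rho_K}.\tag{21}$$
Take expectations in (20) and (21), and note that $\zeta^2/(2\rho_K)\le\mathcal E_K$. □

### Proof of Proposition 5

Consider the sequences that Step 3 would produce from the realized $Z_0^k$ if all oracles were exact. By linearity, the actual $Z_3^k$ equals its noiseless counterpart plus a tuple $\Gamma^k$. This tuple is obtained by tracking $(n\bar\xi_{2,i}^k)_i$, applying the maps $nT_{3,i}$, and tracking again.

Use Lemma 8 with $\xi^k=0$. Then $\Delta^k=\Delta^k_{\rm ex}+\Gamma^k$, where $\Delta^k_{\rm ex}$ is the error of the noiseless sequences. The proof of Lemma 11 uses the iterates only through (8). It therefore applies to $\Delta^k_{\rm ex}$ with $\Sigma=0$ and gives
$$\sum_kt_k\mathbb E|\langle\Delta_{\rm ex}^k,e^k\rangle|\le\frac{P^2}4+18h^2 .$$

It remains to bound the contribution of $\Gamma^k$. Lemma 9, with the Frobenius norm, $w_k=1$ and $V^*=0$, shows that any tracking recursion satisfies
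$$[\![\,t_k\|Z^k\|\,]\!]\le(1+6\eta)[\![\,t_k\|V^k\|\,]\!]\le2[\![\,t_k\|V^k\|\,]\!].$$
Put $\delta^2=\sum_{k\ge1}\delta_k^2$. Identity (13), in the Frobenius norm, gives $t_k^2\mathbb E\|\bar\xi^k_{2,i}\|^2\le\delta^2$. Hence
$$[\![\,t_k\|\Gamma^k\|\,]\!]^2\le16n^4\|A\|_{\rm op}^2K\delta^2 .$$
Strong convexity of the mirror functions gives $\|e^k\|^2\le4\phi(X^k)+4\Theta$, so
$$t_k|\langle\Gamma^k,e^k\rangle|\le\frac2\nu t_k^2\|\Gamma^k\|^2+\frac\nu2\big(\phi(X^k)+\Theta\big).$$
The terms $\frac\nu2\phi(X^k)$ cancel against the left side of (10), as does $P^2/4$. All remaining terms on the right side are $O(K)$. Thus $\mathbb E\Phi_K(\bar X^K)=O(1/K)$, and (20) and (21) complete the proof. □
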